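\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OO}{\mathcal O}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\VV}{\mathcal V}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\overline{\mathbb{R}}}
\newcommand{\AutV}{\operatorname{Aut}(\VV)}
\newcommand{\DerV}{\operatorname{Der}(\VV)}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Interlacing commutation principles for nonsmooth variational problems on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
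\maketitle

\begin{quote}{\small
\textbf{Abstract}.

Jeong and Sossa (arXiv:2403.09578) proved that a local minimizer $a$ of $\Theta+F$ over $\EE$, with $F$ and $\EE$ weakly spectral, operator commutes with a limiting subgradient $v$ of $\Theta$, provided that $\Theta$ is regular at $a$ and a qualification condition holds. We remove the regularity, weaken the qualification condition, and strengthen the conclusion by controlling how the eigenvalues of $v$ are paired with those of $a$. Let $\tau_1\geq\tau_2\geq\cdots$ be the divided differences of the former with respect to the latter, and let $\kappa_1\geq\kappa_2\geq\cdots$ be the upper curvatures of $\Theta$, which for a quadratic function are the eigenvalues of the Hessian. For lower semicontinuous $\Theta$, we find a commuting subgradient with $\tau_j\leq\kappa_j$ for all $j$. At a global minimizer we obtain $\tau_j\leq\kappa_{j+1}$ for all $j$. Both families of inequalities are sharp, and so is the threshold in the new qualification condition. If $\Theta$ is the sum of a closed convex function and a locally Lipschitz function, no qualification is needed outside a null set of spectra. As an application, we derive strong commutation principles for minimizers and bound the suboptimality of local minimizers on orbits.

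\bigskip
{\it Mathematics Subject Classification}: 17C20, 17C30, 49J52, 90C26, 90C46

{\it Keywords}: Euclidean Jordan algebra, commutation principle, nonsmooth analysis, interlacing, Bott--Samelson cycle.
}\end{quote}

\section{Introduction}

Let $\VV$ be a Euclidean Jordan algebra. Commutation principles are necessary optimality conditions for the map
\begin{equation}\label{map}
x\in\EE\mapsto\Theta(x)+F(x),
\end{equation}
where $\EE\subseteq\VV$ and $F:\VV\to\R$ are weakly spectral, that is, invariant under automorphisms (the terminology is recalled in Section\,\ref{sec:prelim}). For differentiable $\Theta$, a local optimizer $a$ operator commutes with $\nabla\Theta(a)$. This is due to Ram\'irez, Seeger and Sossa \cite{RSS} for spectral data, and to Gowda and Jeong \cite{GJ} for weakly spectral data. Our starting point is the nonsmooth principle of Jeong and Sossa \cite[Theorem\,4]{JS}.

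\begin{theorem}[Jeong and Sossa]\label{th:JS}
Let $a$ be a local minimizer of \eqref{map} at which $\Theta$ is subdifferentially regular. If no nonzero element of $\partial^\infty\Theta(a)$ operator commutes with $a$, then some element of $\partial\Theta(a)$ does.
\end{theorem}

For maximizers one often has \emph{strong} operator commutativity, meaning that the two lists of eigenvalues appear in the same order in a common Jordan frame. Gowda \cite{Gowda} proved this for Fenchel subgradients at global maximizers with spectral data. Local maximizers with weakly spectral data are treated in \cite[Theorem\,3]{JS} and by Jeong \cite{Jeong}, whose conclusion is strong in simple algebras. Gowda and Sossa \cite{GS} carried commutation principles over to transformation groups and semi-FTvN systems. Massey, Rios and Sossa \cite{MRS} obtained strong principles, also for minimizers, when the objective is a shifted strictly Schur-convex spectral function. For a minimizer of a general $\Theta$, however, the eigenvalues of the subgradient can come in any order, and we know of no principle that restricts this order in terms of $\Theta$.

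The aim of this paper is to prove such a principle, under weaker hypotheses than those of Theorem\,\ref{th:JS}. Two problems will serve as illustrations.

\begin{example}\label{ex:ls}
Given a linear map $A:\VV\to\R^q$ and $c\in\R^q$, the least squares inverse eigenvalue problem is to minimize $\Theta(x)=\frac12\norm{Ax-c}^2$ over the elements with prescribed eigenvalues. The conclusion of Theorem\,\ref{th:JS} holds at every critical point of this problem, maximizers included, so it says nothing about the quality of a local solution.
\end{example}

\begin{example}\label{ex:eig}
Let $B$ be an affine map from $\VV$ to the real symmetric matrices of order $q$, and let $\Theta(x)$ be the $r$th smallest eigenvalue of $B(x)$. In general $\Theta$ is not regular where this eigenvalue ties with the next larger one, and Theorem\,\ref{th:JS} does not apply there.
\end{example}

Suppose that $a=\sum_i\alpha_ie_i$ and $v=\sum_i\omega_ie_i$ in a common Jordan frame. The \emph{slopes} $\tau_1(a,v)\geq\tau_2(a,v)\geq\cdots$ are the quotients $(\omega_i-\omega_j)/(\alpha_i-\alpha_j)$, counted with Peirce multiplicities, and the \emph{index} $\ind(a,v)$ is the number of positive slopes. In a simple algebra, the index is zero exactly when $a$ and $-v$ strongly operator commute. To $\Theta$ we attach \emph{upper curvatures} $\kappa_1\geq\kappa_2\geq\cdots$ by a formula of Courant--Fischer type. The number $\nu$ of those equal to $+\infty$ counts nonsmooth directions. Our contributions are the following.
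\begin{itemize}
\item[-] Theorem\,\ref{th:main} replaces regularity by lower semicontinuity, and imposes the qualification condition only on horizon subgradients of index less than $\nu$. It gives a single commuting subgradient $v$ such that, for all $j$,
\[
\tau_j(a,v)\leq\kappa_j\ \text{ (local minimizers)},\qquad
\tau_j(a,v)\leq\kappa_{j+1}\ \text{ (global minimizers)}.
\]
The curvatures are measured near $a$ in the first case and on $\VV$ in the second. Theorem\,\ref{th:max} is the counterpart for maximizers.
\item[-] Proposition\,\ref{pr:sharp} shows that these inequalities are sharp at every commuting pair $(a,v)$, and that the threshold $\nu$ cannot be lowered.
\item[-] Theorem\,\ref{th:generic} removes the qualification condition for almost every spectrum of $a$, when $\Theta$ is closed convex plus locally Lipschitz.
\item[-] Theorem\,\ref{th:strong} deduces strong commutation principles for minimizers in simple algebras, with a suboptimality bound when $\Theta$ is convex.
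\end{itemize}

Some parts of this have precedents. Dropping regularity from Theorem\,\ref{th:JS}, and nothing more, only requires applying the limiting sum rule \cite{RW} on the orbit of $a$. For $C^2$ functions, the local inequalities follow from the classical second-order condition. On spheres, which are the orbits in rank two, our inequalities for quadratic functions give known conditions for the trust region subproblem, see Mor\'e and Sorensen \cite{MS} and Mart\'inez \cite{Martinez}. For smooth constraints, the idea of obtaining multipliers of bounded index by penalization is due to Arutyunov \cite{Arutyunov}, and the bound is known to improve by one at abnormal points \cite{AK}. Global results of a related kind, for a small number of forms, are the theorem of Chen and Yuan \cite{CY} on three quadratic forms and the convexity theorems for linear images of orbits of Au-Yeung and Tsing \cite{AT} and Luan and Tam \cite{LT}. The last paper relies on the work of Bott and Samelson \cite{BS}, whose cycles are also our main tool.

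The paper is arranged as follows. Section\,\ref{sec:prelim} introduces curvatures and slopes, and proves the topological fact on which the rest depends. Section\,\ref{sec:main} contains the commutation principles and their sharpness. Section\,\ref{sec:appl} applies them in simple algebras. Three proofs are deferred to the Appendix.

\section{Notation and background}\label{sec:prelim}

Throughout, $\VV$ is a Euclidean Jordan algebra of dimension $N$, rank $n$ and unit $e$, with the trace inner product. Any other associative inner product only rescales subgradients by a positive factor on each simple ideal, which does not affect operator commutativity. We put $\bR:=(-\infty,+\infty]$. Excluding $-\infty$ costs nothing locally, since a function that is finite and lower semicontinuous (lsc) at a point is bounded below near it.

\subsection{Tools from nonsmooth analysis}

Let $\Theta:\VV\to\bR$ be finite at $a$. Following \cite[Definition\,8.3]{RW}, we write $v\in\widehat\partial\Theta(a)$ if $\Theta(a+h)\geq\Theta(a)+\ip{v}{h}+o(\norm h)$. Consider sequences $x_k\to a$ with $\Theta(x_k)\to\Theta(a)$ and $v_k\in\widehat\partial\Theta(x_k)$. The limits of such $v_k$ form the \emph{limiting subdifferential} $\partial\Theta(a)$. The limits of $t_kv_k$ with $t_k\downarrow0$ form the \emph{horizon subdifferential} $\partial^\infty\Theta(a)$, which is $\{0\}$ if $\Theta$ is Lipschitz near $a$. Regularity, as defined in \cite{JS}, includes that $\Theta$ is finite at $a$ and lsc around $a$.

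\begin{definition}\label{def:curv}
Let $U\subseteq\VV$ be open, $\mu\in\R$ and $m\in\{0,\ldots,N\}$. The pair $(\mu,m)$ is \emph{admissible} for $\Theta$ on $U$ if, for each $x\in U$ with $\Theta(x)<\infty$, there are $s\in\VV$ and a subspace $W$ of codimension $m$, both depending on $x$, such that
\begin{equation}\label{upper}
\Theta(x+h)\leq\Theta(x)+\ip{s}{h}+\frac\mu2\norm h^2\quad\text{for all $h\in W$ with $x+h\in U$.}
\end{equation}
For $1\leq j\leq N+1$, the $j$th \emph{upper curvatures} of $\Theta$ on $U$ and at $a$ are
\begin{gather*}
\kappa_j(\Theta;U):=\inf\{\mu:(\mu,j-1)\text{ is admissible on }U\}\in[-\infty,+\infty],\\
\kappa_j(\Theta;a):=\inf\{\kappa_j(\Theta;U):U\text{ open},\ a\in U\}.
\end{gather*}
We denote by $\nu(\Theta;a)$ the number of indices $j$ with $\kappa_j(\Theta;a)=+\infty$.
\end{definition}

Since \eqref{upper} survives when $W$ is shrunk, the curvatures are nonincreasing in $j$. The choice $W=\{0\}$ gives $\kappa_{N+1}=-\infty$. Hence $\nu(\Theta;a)$ is the least $m$ for which some $(\mu,m)$ is admissible near $a$. These quantities are defined for every $\Theta$, and they are often easy to bound.

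\begin{example}\label{ex:curv}
(a) If $\Theta$ is quadratic, the Courant--Fischer theorem shows that $\kappa_j(\Theta;a)=\kappa_j(\Theta;\VV)$ is the $j$th largest eigenvalue of its Hessian, for $j\leq N$. If $\Theta$ is $C^2$ near $a$, Taylor's formula identifies $\kappa_j(\Theta;a)$ with the $j$th largest eigenvalue of $\nabla^2\Theta(a)$.

(b) Let $\Theta(x)=f(x)+g(Ax)$, where $f-\frac\mu2\norm\cdot^2$ is finite and concave, $A$ is linear of rank $m$, and $g$ is any $\bR$-valued function. Taking $W=\operatorname{Ker}A$ shows that $(\mu,m)$ is admissible on $\VV$. In particular $\nu(\Theta;a)\leq m$.

(c) In Example\,\ref{ex:eig}, let the columns of $Q$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $B(x)$. Let $W$ consist of those $h$ for which $Q^{\top}(B(x+h)-B(x))Q$ is a scalar matrix. We have $\Theta(x+h)\leq\lambda_{\max}(Q^\top B(x+h)Q)$, with equality at $h=0$, and the right side is affine on $W$. So $(0,\frac{r(r+1)}2-1)$ is admissible on $\VV$, whenever the second entry is at most $N$.
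\end{example}

\subsection{Euclidean Jordan algebras}

Our general reference is \cite{FK}. Every $x\in\VV$ can be written as $\sum_i\lambda_i(x)e_i$, where $\{e_1,\ldots,e_n\}$ is a Jordan frame and $\lambda_1(x)\geq\cdots\geq\lambda_n(x)$. The map $\lambda:\VV\to\R^n$ satisfies $\ip xy\leq\ip{\lambda(x)}{\lambda(y)}$ and is $1$-Lipschitz \cite{Baes}. Put $L_xy:=x\circ y$. Two elements $x,y$ \emph{operator commute} if $L_xL_y=L_yL_x$, or equivalently if they lie in the span of one Jordan frame \cite[Lemma\,X.2.2]{FK}. They \emph{strongly operator commute} if the frame can be ordered so that both coefficient lists are nonincreasing, or equivalently if $\ip xy=\ip{\lambda(x)}{\lambda(y)}$.

The automorphism group $\AutV$ is a compact group of isometries. Its Lie algebra is the space $\DerV$ of derivations, which are therefore skew-adjoint. Every commutator $L_xL_y-L_yL_x$ is a derivation \cite[Proposition\,II.4.1]{FK}. The orbit $\OO_a:=\{Xa:X\in\AutV\}$ is a compact submanifold whose tangent space at $a$ is $T_a:=\{Da:D\in\DerV\}$. As it lies in a sphere,
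\begin{equation}\label{sphere}
\tfrac12\norm{y-b}^2=-\ip{b}{y-b}\quad\text{for all }b,y\in\OO_a.
\end{equation}
By \cite[Proposition\,2]{JS},
\begin{equation}\label{comm}
\text{$a$ and $v$ operator commute}\iff v\perp T_a.
\end{equation}

A Jordan frame gives the orthogonal Peirce decomposition $\VV=\bigoplus_i\R e_i\oplus\bigoplus_{i<j}\VV_{ij}$, where $\VV_{ij}=\VV_{ji}=\{z:e_i\circ z=e_j\circ z=z/2\}$ \cite[Theorem\,IV.2.1]{FK}. The space $\VV_{ij}$ is nonzero exactly when $e_i$ and $e_j$ lie in the same simple ideal. If $\VV$ is simple and $n\geq2$, all $\VV_{ij}$ have the same dimension $d$. For real, complex, quaternion and octonion Hermitian matrices, $d=1,2,4,8$, respectively.

\begin{lemma}\label{le:der}
Fix a Jordan frame. For each $D\in\DerV$ there are $z_{ij}\in\VV_{ij}$, $i<j$, such that
\[
D\Big(\sum_i\xi_ie_i\Big)=\sum_{i<j}(\xi_i-\xi_j)z_{ij}\quad\text{for all }\xi\in\R^n.
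\]
Every family of elements $z_{ij}\in\VV_{ij}$ arises from some derivation.
\end{lemma}

The proof is in the Appendix. For $a=\sum_i\alpha_ie_i$, the lemma shows that $T_a$ is the sum of the $\VV_{ij}$ with $\alpha_i\neq\alpha_j$.

\begin{definition}\label{def:slopes}
Let $a=\sum_i\alpha_ie_i$ and $v=\sum_i\omega_ie_i$, and put $p:=\dim\OO_a$. Let $S_{a,v}$ be the self-adjoint map on $\VV$ that vanishes on $T_a^\perp$ and acts on each $\VV_{ij}$ with $\alpha_i\neq\alpha_j$ as multiplication by $(\omega_i-\omega_j)/(\alpha_i-\alpha_j)$. The eigenvalues
\[
\tau_1(a,v)\geq\cdots\geq\tau_p(a,v)
\]
of its restriction to $T_a$ are the \emph{slopes} of $(a,v)$. The number of positive slopes is the \emph{index} $\ind(a,v)$.
\end{definition}

Up to sign, $S_{a,v}$ is the classical shape operator of the orbit. Note that $\ind(a,v)<j$ is equivalent to $\tau_j(a,v)\leq0$, for $1\le j\le p$. Moreover, $\ind(a,v)=0$ if and only if the components of $a$ and $-v$ in each simple ideal strongly operator commute. The following standard facts are also proved in the Appendix.

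\begin{lemma}\label{le:slopes}
Let $a$ and $v$ operator commute.
\begin{itemize}
\item[$(a)$] $S_{a,v}$ does not depend on the frame and is linear in $v\in T_a^\perp$. For $t>0$ and $\mu\in\R$, we have $\tau_j(a,tv-\mu a)=t\,\tau_j(a,v)-\mu$.
\item[$(b)$] If $y_k\in\OO_a$ operator commutes with $w_k$ and $(y_k,w_k)\to(a,v)$, then $\tau_j(y_k,w_k)\to\tau_j(a,v)$ for every $j$.
\item[$(c)$] For $a+h\in\OO_a$ and $h\to0$, we have $\operatorname{dist}(h,T_a)=O(\norm h^2)$ and
$\ip vh=-\frac12\ip{S_{a,v}h}{h}+O(\norm h^3)$.
\end{itemize}
\end{lemma}

\subsection{Affine sections of an orbit}

We use the mod $2$ degree in the following form \cite[\S4]{Milnor}. If $\Gamma$ is a compact manifold without boundary of dimension $m\geq1$, and $f:\Gamma\to\R^m$ is smooth, then every regular value of $f$ has an even number of preimages. Indeed, the parity is the same for all regular values, and $f$ is not onto. The manifold $\Gamma$ in the next proof is the cycle of Bott and Samelson \cite{BS}. We verify all the properties of it that we need.

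\begin{proposition}\label{pr:key}
Let $b$ and $w$ operator commute. Let $W\subseteq\VV$ be a subspace of codimension $m$, let $P$ be the orthogonal projection onto $W^\perp$, and let $C\geq0$. Suppose that
\begin{equation}\label{model}
\ip{w}{y-b}+C\norm{P(y-b)}^2\geq0
\end{equation}
for all $y\in\OO_b$ near $b$. Then:
\begin{itemize}
\item[$(a)$] $\ind(b,w)\leq m$.
\item[$(b)$] If $\ind(b,w)=m\geq1$, there is $z\in\OO_b$ with $z\neq b$, $z-b\in W$ and
\[
\ip{w}{z-b}\leq-\tfrac12\tau_m(b,w)\norm{z-b}^2.
\]
\item[$(c)$] If $m\geq1$ and \eqref{model} holds on all of $\OO_b$, then $\ind(b,w)\leq m-1$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\ind(b,w)\geq1$. Let $t_1<\cdots<t_r$ be the distinct positive slopes of $(b,w)$. Put $t_0:=0$ and $u_s:=t_sb-w$ for $0\leq s\leq r$. For $s\geq1$, let $\GG_s$ be the stabilizer of $u_s$ in $\AutV$. Let $\mathcal K$ be the group of automorphisms fixing both $b$ and $w$. Then $\mathcal K$ is the stabilizer of $b$ in each $\GG_s$, so
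\[
\dim\GG_s-\dim\mathcal K=\dim\{Db:D\in\DerV,\ Du_s=0\}.
\]
Write $b=\sum_i\beta_ie_i$ and $w=\sum_i\omega_ie_i$. In the notation of Lemma\,\ref{le:der}, $Du_s=0$ means that $z_{ij}=0$ whenever $t_s(\beta_i-\beta_j)\neq\omega_i-\omega_j$. Thus the space on the right is the sum of the $\VV_{ij}$ with $\beta_i\neq\beta_j$ and slope $t_s$. Its dimension is the multiplicity of $t_s$.

The compact group $\mathcal K^r$ acts freely on $\GG_1\times\cdots\times\GG_r$ by
\[
(g_1,\ldots,g_r)\cdot(k_1,\ldots,k_r)=(g_1k_1,\;k_1^{-1}g_2k_2,\;\ldots,\;k_{r-1}^{-1}g_rk_r).
\]
By \cite[Theorem\,21.10]{Lee}, the quotient $\Gamma$ is a compact manifold without boundary, the quotient map is a submersion, and
\[
\dim\Gamma=\sum_{s=1}^r(\dim\GG_s-\dim\mathcal K)=\ind(b,w).
\]
Let $\gamma_0\in\Gamma$ be the class of $(I,\ldots,I)$, which is the set $\mathcal K^r$. Put $X_0:=I$, $X_s:=g_1\cdots g_s$ and $y_s:=X_sb$. Each $y_s$ is a well defined smooth map from $\Gamma$ to $\OO_b$ with $y_s(\gamma_0)=b$.

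Since $g_{s+1}$ fixes $u_{s+1}$, we have
$X_{s+1}u_{s+1}=X_su_{s+1}=X_su_s+(t_{s+1}-t_s)y_s$.
Summation gives $X_ru_r=-w+\sum_{s=0}^{r-1}(t_{s+1}-t_s)y_s$. Take the inner product with $y_r=X_rb$. The left side becomes $t_r\norm b^2-\ip wb$, and since all $y_s$ have norm $\norm b$, we obtain
\begin{equation}\label{identity}
\ip{w}{y_r-b}=-\frac12\sum_{s=0}^{r-1}(t_{s+1}-t_s)\norm{y_s-y_r}^2\quad\text{on }\Gamma.
\end{equation}

$(a)$ Define $f:=P(y_r-b):\Gamma\to W^\perp$. By \eqref{model} and \eqref{identity},
\begin{equation}\label{control}
\sum_{s=0}^{r-1}(t_{s+1}-t_s)\norm{y_s-y_r}^2\leq2C\norm f^2\quad\text{near }\gamma_0.
\end{equation}
Let $\xi$ be a tangent vector at $\gamma_0$ with $df(\xi)=0$. Along a curve with velocity $\xi$, the second-order terms of \eqref{control} give $dy_s(\xi)=dy_r(\xi)$ for all $s$. As $y_0$ is constant, all $dy_s(\xi)$ vanish. Lift $\xi$ to $(D_1,\ldots,D_r)$, with $D_s$ in the Lie algebra of $\GG_s$. Then $dy_s(\xi)=(D_1+\cdots+D_s)b$, so $D_sb=0$ for every $s$. The lift is therefore tangent to $\mathcal K^r$, and $\xi=0$. Hence $df$ is injective at $\gamma_0$, and $\dim\Gamma\leq m$.

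$(b)$ Now $df$ is bijective at $\gamma_0$. If $\gamma_0$ were the only zero of $f$, then $0$ would be a regular value with one preimage. So $f(\gamma)=0$ for some $\gamma\neq\gamma_0$. Put $z:=y_r(\gamma)$, so that $z-b\in W$. The term $s=0$ of \eqref{identity} gives the stated inequality, because $t_1=\tau_m(b,w)$. If $z=b$, then \eqref{identity} forces $y_s(\gamma)=b$ for all $s$. In that case every $g_s$ fixes $b$ and so lies in $\mathcal K$, contrary to $\gamma\neq\gamma_0$.

$(c)$ Otherwise $\ind(b,w)=m$ by $(a)$, and the point $z$ of $(b)$ violates \eqref{model}.
\end{proof}

\section{Interlacing commutation principles}\label{sec:main}

In this section $\EE\subseteq\VV$ and $F:\VV\to\R$ are weakly spectral. If $a\in\EE$, then $\OO_a\subseteq\EE$ and $F$ is constant on $\OO_a$. A local or global optimizer $a$ of \eqref{map} is therefore an optimizer of the same kind for $\Theta$ on $\OO_a$. We begin with maximizers, for which Proposition\,\ref{pr:key} applies directly.

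\begin{theorem}\label{th:max}
Let $a$ be a local maximizer of \eqref{map} with $\Theta(a)$ finite, and put $p:=\dim\OO_a$. Let $v\in\VV$, and let $H$ be a self-adjoint map on $\VV$ with eigenvalues $\eta_1\geq\cdots\geq\eta_N$, such that
\begin{equation}\label{lower}
\Theta(x)\geq\Theta(a)+\ip{v}{x-a}-\tfrac12\ip{H(x-a)}{x-a}
\end{equation}
for all $x\in\EE$ near $a$. Then $a$ and $v$ operator commute, and $\tau_j(a,-v)\leq\eta_j$ for $1\leq j\leq p$. If $a$ is a global maximizer and \eqref{lower} holds on $\EE$, then $\tau_j(a,-v)\leq\eta_{j+1}$ for $1\leq j\leq p$.
\end{theorem}

\begin{proof}
We have $\ip{-v}{y-a}+\frac12\ip{H(y-a)}{y-a}\geq0$ for $y\in\OO_a$ near $a$, and on all of $\OO_a$ in the global case. Differentiating along $y=\exp(tD)a$ gives $v\perp T_a$, so $a$ and $v$ operator commute. For $0\leq m<N$, let $W$ be spanned by orthonormal eigenvectors for $\eta_{m+1},\ldots,\eta_N$. Then
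\[
\ip{Hh}{h}\leq\eta_{m+1}\norm h^2+(\eta_1-\eta_{m+1})\norm{Ph}^2 .
\]
By \eqref{sphere}, inequality \eqref{model} holds with $b=a$ and $w=-v-\eta_{m+1}a$. Apply Proposition\,\ref{pr:key}$(a)$ with $m=j-1$, or Proposition\,\ref{pr:key}$(c)$ with $m=j\leq p<N$, and use Lemma\,\ref{le:slopes}$(a)$.
\end{proof}

For $H=0$, a local maximizer thus strongly operator commutes, in each simple ideal, with every Fenchel subgradient relative to $\EE$. This case contains \cite[Theorem\,3]{JS}, and for simple algebras it appears in \cite[Theorem\,3.4]{Jeong}.

We turn to our main result. It holds under either of two hypotheses. The first weakens the qualification condition of Theorem\,\ref{th:JS}, and the second is calmness in the sense of Clarke \cite{Clarke}.

\begin{theorem}\label{th:main}
Let $a$ be a local minimizer of \eqref{map}, where $\Theta:\VV\to\bR$ is finite at $a$ and lsc around $a$. Put $p:=\dim\OO_a$. Assume one of the following:
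\begin{itemize}
\item[{\rm(Q)}] every nonzero $u\in\partial^\infty\Theta(a)$ that operator commutes with $a$ satisfies $\ind(a,u)\geq\nu(\Theta;a)$;
\item[{\rm(C)}] there is $c\geq0$ with $\Theta(x)\geq\Theta(a)-c\operatorname{dist}(x,\OO_a)$ for all $x$ near $a$.
\end{itemize}
Then $a$ operator commutes with some $v\in\partial\Theta(a)$ such that
\begin{equation}\label{local}
\tau_j(a,v)\leq\kappa_j(\Theta;a)\quad\text{for }1\leq j\leq p.
\end{equation}
If $a$ is a global minimizer and $\Theta$ is lsc on $\VV$, then $v$ can be chosen so that, in addition,
\begin{equation}\label{global}
\tau_j(a,v)\leq\kappa_{j+1}(\Theta;\VV)\quad\text{for }1\leq j\leq p.
\end{equation}
\end{theorem}

\begin{proof}
Choose a closed ball $\mathbb B$ centered at $a$ such that $\Theta$ is lsc on $\mathbb B$ and $a$ minimizes $\Theta$ on $\OO_a\cap\mathbb B$. In the global case, take the radius to be $2\norm a+2$. Put $\theta:=\min_{\mathbb B}\Theta>-\infty$.

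\smallskip
\emph{Step 1: penalization.} For an integer $k\geq1$ and $\rho>0$, the function
\[
\Phi(x,y):=\Theta(x)+\frac\rho2\norm{x-y}^2+\frac1{2k}\norm{y-a}^2
\]
attains its minimum on $\mathbb B\times(\OO_a\cap\mathbb B)$, and this minimum is at most $\Phi(a,a)=\Theta(a)$. So minimizers satisfy $\frac\rho2\norm{x-y}^2\leq\Theta(a)-\theta$. Fix $k$ and let $\rho\to\infty$. Every cluster point of minimizers has the form $(\bar y,\bar y)$, with $\bar y\in\OO_a\cap\mathbb B$ and $\Theta(\bar y)+\frac1{2k}\norm{\bar y-a}^2\leq\Theta(a)$. Hence $\bar y=a$.

We may therefore choose $\rho=\rho_k$ and a minimizer $(x_k,y_k)$ such that $x_k$ and $y_k$ are interior to $\mathbb B$ and within $1/k$ of $a$. Since $\Theta(x_k)\leq\Theta(a)$, lower semicontinuity gives $\Theta(x_k)\to\Theta(a)$. Put
\[
v_k:=\rho_k(y_k-x_k),\qquad w_k:=v_k-a/k.
\]
Minimality in $x$ gives $v_k\in\widehat\partial\Theta(x_k)$. Minimality in $y$ gives $w_k+y_k/k\perp T_{y_k}$. As $y_k\perp T_{y_k}$, it follows from \eqref{comm} that $w_k$ and $y_k$ operator commute.

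\smallskip
\emph{Step 2: a quadratic model.} Let $(\mu,m)$ be admissible on an open set $U\ni a$. Let $\delta>0$ be such that the closed ball of radius $\delta$ about $a$ lies in $U\cap\operatorname{int}\mathbb B$. For large $k$, the same is true of the balls of radius $\delta$ about $x_k$ and $y_k$. Let $s_k$ and $W_k$ be given by \eqref{upper} at $x_k$, and let $P_k$ be the orthogonal projection onto $W_k^\perp$. Comparing \eqref{upper} with $v_k\in\widehat\partial\Theta(x_k)$ to first order shows that $v_k-s_k\perp W_k$. Therefore
\begin{equation}\label{upperk}
\theta\leq\Theta(x_k+h)\leq\Theta(x_k)+\ip{v_k}{h}+\frac\mu2\norm h^2\quad\text{for }h\in W_k,\ \norm h\leq\delta.
\end{equation}
Using this for $\pm h$ with $\norm h=\delta$, we find a constant $K$, independent of $k$, such that
\begin{equation}\label{bounded}
|\ip{w_k-\mu y_k}{h}|\leq K\norm h\quad\text{for all }h\in W_k.
\end{equation}
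Now let $y\in\OO_a$ with $\norm{y-y_k}\leq\delta$, and write $y-y_k=h+h'$ with $h\in W_k$ and $h'=P_k(y-y_k)$. We have $(x_k+h)-y=x_k-y_k-h'$ and $\norm y=\norm{y_k}$. So \eqref{upperk} yields
\[
0\leq\Phi(x_k+h,y)-\Phi(x_k,y_k)\leq\ip{w_k}{y-y_k}+\frac\mu2\norm h^2+\frac{\rho_k}2\norm{h'}^2.
\]
Substitute $\norm h^2=\norm{y-y_k}^2-\norm{h'}^2$ and use \eqref{sphere}. With $C_k:=(\rho_k+|\mu|)/2$, we get
\begin{equation}\label{modelk}
\ip{w_k-\mu y_k}{y-y_k}+C_k\norm{P_k(y-y_k)}^2\geq0\quad\text{for }y\in\OO_a,\ \norm{y-y_k}\leq\delta.
\end{equation}
Note that the sequences of Step 1 do not depend on $\mu$, $m$ or $U$.

\smallskip
\emph{Step 3: the sequence $(v_k)$ is bounded.} Under (C), for large $k$ we have
\[
\frac{\rho_k}2\norm{x_k-y_k}^2\leq\Theta(a)-\Theta(x_k)\leq c\norm{x_k-y_k},
\]
so $\norm{v_k}\leq2c$.

Assume (Q), and suppose that along a subsequence $\norm{v_k}\uparrow\infty$ and $v_k/\norm{v_k}\to u$. Then $u$ is a unit vector in $\partial^\infty\Theta(a)$. Apply Step 2 to a pair $(\mu,m)$ that is admissible near $a$ and has $m=\nu(\Theta;a)$. Put $\tilde w_k:=w_k-\mu y_k$. If $m=0$, then $W_k=\VV$ and \eqref{bounded} is already a contradiction. So let $m\geq1$.

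Since $\tilde w_k/\norm{v_k}\to u$, the element $u$ operator commutes with $a$. By (Q), $\ind(a,u)\geq m$, that is, $m\leq p$ and $\tau_m(a,u)>0$. Lemma\,\ref{le:slopes} gives
\[
\tau_m(y_k,\tilde w_k)=\norm{v_k}\,\tau_m\big(y_k,\tilde w_k/\norm{v_k}\big)\to+\infty.
\]
In particular $\ind(y_k,\tilde w_k)\geq m$ for large $k$, and equality holds by \eqref{modelk} and Proposition\,\ref{pr:key}$(a)$. Proposition\,\ref{pr:key}$(b)$ then provides $z_k\in\OO_a\setminus\{y_k\}$ with $z_k-y_k\in W_k$ and
\[
0<\tfrac12\tau_m(y_k,\tilde w_k)\norm{z_k-y_k}^2\leq-\ip{\tilde w_k}{z_k-y_k}\leq K\norm{z_k-y_k},
\]
where the last inequality is \eqref{bounded}. It follows that $\norm{z_k-y_k}\to0$. So \eqref{modelk} applies to $y=z_k$ for large $k$, and gives $\ip{\tilde w_k}{z_k-y_k}\geq0$. This contradicts the last display.

\smallskip
\emph{Step 4: passage to the limit.} Pass to a subsequence with $v_k\to v$. Then $v\in\partial\Theta(a)$, and $v$ operator commutes with $a$ because $w_k\to v$. Fix $1\leq j\leq p$.

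For any real $\mu>\kappa_j(\Theta;a)$, the pair $(\mu,j-1)$ is admissible near $a$. By \eqref{modelk} and Proposition\,\ref{pr:key}$(a)$, we have $\ind(y_k,w_k-\mu y_k)\leq j-1$ for large $k$. This says that $\tau_j(y_k,w_k)\leq\mu$. By Lemma\,\ref{le:slopes}$(b)$, $\tau_j(a,v)\leq\mu$, and \eqref{local} follows.

In the global case, take any real $\mu>\kappa_{j+1}(\Theta;\VV)$. Step 2 applies to $(\mu,j)$ with $U=\VV$ and $\delta=2\norm a+1$, so \eqref{modelk} holds on all of $\OO_a$. Proposition\,\ref{pr:key}$(c)$ gives $\ind(y_k,w_k-\mu y_k)\leq j-1$ once more, and \eqref{global} follows in the same way.
\end{proof}

Under the hypotheses of Theorem\,\ref{th:JS}, condition (Q) holds vacuously, so that theorem is contained in Theorem\,\ref{th:main}. To see the difference between the two qualification conditions, let $\VV$ be simple and let $\Theta=f+g\circ A$ be as in Example\,\ref{ex:curv}(b), with $\operatorname{rank}A\leq d$. Every index is a multiple of $d$. Hence (Q) can only fail through a horizon subgradient $u\neq0$ such that $-u$ \emph{strongly} operator commutes with $a$.

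For locally Lipschitz functions (Q) is automatic, which gives the following.

\begin{corollary}\label{co:lip}
Let $\Theta:\VV\to\R$ be locally Lipschitz. Every local minimizer $a$ of \eqref{map} operator commutes with some $v\in\partial\Theta(a)$ satisfying \eqref{local}, and also \eqref{global} if $a$ is a global minimizer.
\end{corollary}

\begin{example}
Consider Example\,\ref{ex:eig}. By Example\,\ref{ex:curv}(c), a local minimizer of \eqref{map} operator commutes with a limiting subgradient of index at most $\frac{r(r+1)}2-1$. For a global minimizer and $r\geq2$, the bound is $\frac{r(r+1)}2-2$. Neither bound depends on $\VV$ or on the order of the matrices $B(x)$.
\end{example}

We now show that Theorem\,\ref{th:main} is sharp, already for $\EE=\OO_a$ and $F=0$.

\begin{proposition}\label{pr:sharp}
Let $a$ and $v$ operator commute, let $p:=\dim\OO_a\geq1$, and let $\varepsilon>0$.
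\begin{itemize}
\item[$(a)$] There is a quadratic $\Theta$ with $\nabla\Theta(a)=v$ such that $a$ is a local minimizer of $\Theta$ on $\OO_a$ and $\kappa_j(\Theta;a)=\tau_j(a,v)+\varepsilon$ for $1\leq j\leq p$.
\item[$(b)$] There is a quadratic $\Theta$ with $\nabla\Theta(a)=v$ such that $a$ is a global minimizer of $\Theta$ on $\OO_a$ and $\kappa_{j+1}(\Theta;\VV)=\tau_j(a,v)+\varepsilon$ for $1\leq j\leq p$.
\item[$(c)$] Suppose that $(a,v)$ has no zero slope and $\ind(a,v)<p$. There is a polyhedral convex $\Theta$, finite at $a$ and minimized on $\OO_a$ at $a$, such that $\nu(\Theta;a)=\ind(a,v)+1$, the horizon subgradients operator commuting with $a$ are the nonnegative multiples of $v$, and no element of $\partial\Theta(a)$ operator commutes with $a$.
\end{itemize}
In particular, $\nu(\Theta;a)$ cannot be replaced by $\nu(\Theta;a)-1$ in {\rm(Q)}.
\end{proposition}

\begin{proof}
$(a)$ Let $H$ equal $S_{a,v}+\varepsilon I$ on $T_a$ and $\tau_p(a,v)I$ on $T_a^\perp$. Put $\Theta(a+h):=\ip vh+\frac12\ip{Hh}{h}$. The curvatures are as stated by Example\,\ref{ex:curv}(a). By Lemma\,\ref{le:slopes}$(c)$, $\Theta(a+h)=\frac\varepsilon2\norm h^2+O(\norm h^3)$ for $a+h\in\OO_a$.

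$(b)$ Add $M\ip ah^2$ to this function. On $\OO_a$ the new term equals $\frac M4\norm h^4$, by \eqref{sphere}. As $\OO_a$ is compact, $a$ is a global minimizer for large $M$. Since $0\neq a\in T_a^\perp$, only the Hessian eigenvalue in the direction of $a$ changes, and for large $M$ it is the largest one.

$(c)$ Write $T_a=T_+\oplus T_-$ according to the sign of the slopes. By assumption, $v\neq0$ and there is a unit vector $z\in T_-$. Let $\mathcal C:=\{h:h\perp T_+,\ \ip vh\leq0\}$. Put $\Theta(a+h):=\ip{z-Ma}{h}$ for $h\in\mathcal C$, and $\Theta(a+h):=+\infty$ otherwise.

If $a+h\in\OO_a$ and $h\perp T_+$, with $h\neq0$ small, then Lemma\,\ref{le:slopes}$(c)$ gives $\ip vh>0$. So there is $\delta>0$ such that $\norm h\geq\delta$ for all nonzero $h\in\mathcal C$ with $a+h\in\OO_a$. For such $h$ and $M\geq2/\delta$, we have $\Theta(a+h)=\ip zh+\frac M2\norm h^2\geq0$. Thus $a$ is a global minimizer on $\OO_a$.

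The subspace $(T_+\oplus\R v)^\perp$ satisfies \eqref{upper} with $\mu=0$ at every point of $\dom\Theta$. Any subspace satisfying \eqref{upper} at $a$ lies in $\mathcal C$, and hence in this one. So $\nu(\Theta;a)=\dim T_++1$. Finally,
\[
\partial^\infty\Theta(a)=T_++\{tv:t\geq0\},\qquad\partial\Theta(a)=z-Ma+\partial^\infty\Theta(a).
\]
The first set meets $T_a^\perp$ in $\{tv:t\geq0\}$. Every element of the second has component $z\neq0$ in $T_-$. The claims follow from \eqref{comm}.
\end{proof}

By $(c)$, some qualification is necessary even for convex $\Theta$. It is needed only on exceptional orbits, as the next theorem shows. By comparison, the convex principle in \cite{JS} asks that $a$ be interior to $\dom\Theta$, and this interior may be empty.

\begin{theorem}\label{th:generic}
Let $\Theta=\Theta_0+\Theta_1$, where $\Theta_0:\VV\to\bR$ is proper, lsc and convex, and $\Theta_1:\VV\to\R$ is locally Lipschitz. There is a Lebesgue null set $Z\subset\R^n$, depending only on $\Theta$, such that {\rm(C)} holds at every local minimizer $a\in\dom\Theta$ of \eqref{map} with $\lambda(a)\notin Z$. Hence the conclusions of Theorem\,\ref{th:main} hold at all such points.
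\end{theorem}

The proof, given in the Appendix, adapts Clarke's idea \cite{Clarke} of deducing generic calmness from the monotonicity of a value function.

\section{Strong commutativity and suboptimality in simple algebras}\label{sec:appl}

Let $\VV$ be simple of rank $n\geq2$. The slopes then come in blocks of $d$ equal values, so \eqref{local} bounds each block by the smallest curvature assigned to it. We measure the failure of $a$ and $-v$ to strongly operator commute by
\[
\operatorname{gap}(a,v):=\ip{\lambda(a)}{\lambda(-v)}-\ip{a}{-v}\geq0.
\]
We write $\operatorname{spr}(a):=\lambda_1(a)-\lambda_n(a)$ and $t^+:=\max\{t,0\}$.

\begin{theorem}\label{th:strong}
Let $\VV$ be simple, let $a\notin\R e$ and $v$ be as in Theorem\,\ref{th:main}, and put $\sigma_j:=\kappa_j(\Theta;a)$. Then:
\begin{itemize}
\item[$(a)$] $a$ strongly operator commutes with $\mu a-v$ for every real $\mu\geq\sigma_d$.
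\item[$(b)$] $\displaystyle\operatorname{gap}(a,v)\leq\operatorname{spr}(a)^2\sum_{l=1}^{\lfloor n/2\rfloor}\sigma_{ld}^+$.
\item[$(c)$] If $\Theta$ is convex, then $\Theta(a)-\inf\{\Theta(x):x\in\operatorname{conv}\OO_a\}$ obeys the bound in $(b)$.
\end{itemize}
In the global case of Theorem\,\ref{th:main}, the same holds with $\sigma_j:=\kappa_{j+1}(\Theta;\VV)$.
\end{theorem}

\begin{proof}
Since $a\notin\R e$, we have $p\geq d(n-1)\geq d\lfloor n/2\rfloor$. In both cases $\tau_j:=\tau_j(a,v)\leq\sigma_j$ for $j\leq p$.

$(a)$ We have $\tau_1=\tau_d\leq\mu$, so $\ind(a,v-\mu a)=0$.

$(b)$ Write $a=\sum_i\alpha_ie_i$ and $v=\sum_i\omega_ie_i$ with $\alpha_1\geq\cdots\geq\alpha_n$. Let $J_k$ be a set of $k$ indices carrying the $k$ smallest $\omega_i$. Summation by parts gives
\[
\operatorname{gap}(a,v)=\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})\,g_k,\qquad g_k:=\sum_{i\leq k}\omega_i-\sum_{j\in J_k}\omega_j.
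\]
Fix $k$ with $\alpha_k>\alpha_{k+1}$. Match $\{1,\ldots,k\}\setminus J_k$ bijectively with $J_k\setminus\{1,\ldots,k\}$. This produces at most $\lfloor n/2\rfloor$ disjoint pairs $(i,j)$, each with $0<\alpha_i-\alpha_j\leq\operatorname{spr}(a)$, and $g_k$ is the sum of $\omega_i-\omega_j$ over them. Each pair contributes $d$ equal slopes, so the $l$th largest quotient $(\omega_i-\omega_j)/(\alpha_i-\alpha_j)$ among these pairs is at most $\tau_{ld}$. Hence $g_k\leq\operatorname{spr}(a)\sum_{l\leq n/2}\tau_{ld}^+$. Summing over $k$ proves $(b)$.

$(c)$ For $x\in\OO_a$ we have $\ip{-v}{x}\leq\ip{\lambda(-v)}{\lambda(a)}$, and this extends to $\operatorname{conv}\OO_a$. By convexity, $\Theta(x)\geq\Theta(a)+\ip{v}{x-a}\geq\Theta(a)-\operatorname{gap}(a,v)$ on that set.
\end{proof}

For $\mu>0$, part $(a)$ says that $a$ is a nearest point of $\OO_a$ to $a-v/\mu$. A global minimizer is thus a fixed point of the projected subgradient step for every positive $\mu\geq\kappa_{d+1}(\Theta;\VV)$, even when the first $d$ curvatures are infinite.

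\begin{example}
In Example\,\ref{ex:ls}, let $\VV$ be simple and let the feasible set be $\OO_b$. The curvatures are the squared singular values $s_1^2\geq s_2^2\geq\cdots$ of $A$, completed by zeros. By Theorem\,\ref{th:strong}, \emph{every} local minimizer $a$ satisfies
\[
\Theta(a)-\min_{\operatorname{conv}\OO_b}\Theta\;\leq\;\operatorname{spr}(b)^2\sum_{l=1}^{\lfloor n/2\rfloor}s_{ld}^2\;\leq\;\frac{\operatorname{spr}(b)^2}{d}\operatorname{tr}(A^\ast A).
\]
The last bound does not involve the rank of $\VV$.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma\,\ref{le:der}]
From $e_i\circ e_i=e_i$ we get $De_i=2e_i\circ De_i$, so $De_i\in\bigoplus_{j\neq i}\VV_{ij}$. Also $\sum_iDe_i=De=0$. For $i<j$, let $z_{ij}$ be the component of $De_i$ in $\VV_{ij}$. Then the component of $De_j$ in $\VV_{ij}$ is $-z_{ij}$, and the formula follows. Conversely, let $z\in\VV_{ij}$. The derivation $4(L_zL_{e_i}-L_{e_i}L_z)$ sends $\sum_l\xi_le_l$ to $2\xi_iz-(\xi_i+\xi_j)z=(\xi_i-\xi_j)z$. Sums of such derivations give every family.
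\end{proof}

\begin{proof}[Proof of Lemma\,\ref{le:slopes}]
$(a)$ By Lemma\,\ref{le:der}, $S_{a,v}(Da)$ is the orthogonal projection of $Dv$ onto $T_a$, for every $D\in\DerV$. This description involves no frame and is linear in $v$. The formula for the slopes is immediate from Definition\,\ref{def:slopes}.

$(b)$ Automorphisms preserve frames and Peirce spaces, and hence slopes. Choose $X_k\in\AutV$ with $X_ky_k=a$. Every subsequence has a further subsequence along which $X_k\to X\in\AutV$, and then $Xa=a$. By $(a)$ and the continuity of eigenvalues, along this subsequence
\[
\tau_j(y_k,w_k)=\tau_j(a,X_kw_k)\to\tau_j(a,Xv)=\tau_j(Xa,Xv)=\tau_j(a,v).
\]

$(c)$ On a complement of $\{D:Da=0\}$ in $\DerV$, the map $D\mapsto\exp(D)a$ parametrizes $\OO_a$ near $a$. So $h=Da+\frac12D^2a+O(\norm h^3)$ with $\norm D=O(\norm h)$, which gives the first claim. For the second, use $\ip{v}{Da}=0$ and $\ip{v}{D^2a}=-\ip{Dv}{Da}=-\ip{S_{a,v}Da}{Da}$.
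\end{proof}

\begin{proof}[Proof of Theorem\,\ref{th:generic}]
We use the following theorem \cite{CC}: a real function on a box in $\R^k$ that is nonincreasing in each variable is Fr\'echet differentiable almost everywhere.

Let $\mathcal M$ be the affine hull of $\dom\Theta$. The map $\lambda$ is smooth on the open set of elements with $n$ distinct eigenvalues, since these are then simple roots of the characteristic polynomial. Let $\mathcal R$ be the set of points of $\mathcal M$ that have distinct eigenvalues and at which $\lambda|_{\mathcal M}$ is a submersion. By Sard's theorem, $Z_0:=\lambda(\mathcal M\setminus\mathcal R)$ is null.

Fix $\bar x\in\mathcal R$. Choose a ball of $\mathcal M$, with center $z_0$, on which $\Theta_0$ is bounded above. On bounded sets, $\Theta_0$ is bounded below and $\Theta_1$ is Lipschitz. By convexity, there is thus $K\geq0$ such that
\[
\Theta(x+t(z-x))\leq\Theta(x)+Kt
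\]
for all $z$ in that ball, all $x\in\mathcal M$ near $\bar x$, and all $t\in[0,1]$. In particular, $\Theta(x+th)\leq\Theta(x)+Kt$ for $x\in\mathcal M$ near $\bar x$ and for $h$ parallel to $\mathcal M$ and near $h_0:=z_0-\bar x$.

By the submersion theorem, $\mathcal R$ has a smooth local parametrization $\varphi(u,\ell)$, with $u\in\R^{\dim\mathcal M-n}$ and $\ell\in\R^n$, such that $\varphi(0,\bar\ell)=\bar x$ and $\lambda(\varphi(u,\ell))=\ell$. Put $\psi:=\Theta\circ\varphi$, and let $(u_0,\ell_0)$ be the preimage of $h_0$ under $d\varphi(0,\bar\ell)$. The quotient $(\varphi(\xi+t\zeta)-\varphi(\xi))/t$ tends to $h_0$ as $\xi\to(0,\bar\ell)$, $\zeta\to(u_0,\ell_0)$ and $t\downarrow0$. So for small $\eta>0$,
\begin{equation}\label{dirlip}
\psi(u+tu_0,\ell+t\ell')\leq\psi(u,\ell)+Kt
\end{equation}
whenever $\norm u$, $\norm{\ell-\bar\ell}$, $\norm{\ell'-\ell_0}$ and $t\geq0$ are all less than $\eta$. We may assume that $\psi$ is bounded below at all these points.

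For an integer $j$ and a rational point $\hat u$ with $\norm{\hat u}<\eta/2$, define the real function
\[
\pi(r,\ell):=\min\Big\{j,\ \inf_{\norm{u-\hat u}\leq r}\psi(u,\ell)\Big\},\qquad 0<r<\eta/2,\quad\norm{\ell-\bar\ell}<\eta.
\]
Consider the open cone of vectors $(s,t\ell')$ with $t>0$, $s>(1+\norm{u_0})t$ and $\norm{\ell'-\ell_0}<\eta$. Suppose that $(r,\ell)$ and $(r+s,\ell+t\ell')$ both lie in the domain of $\pi$. Then $t<s<\eta$, and $\norm{u-\hat u}\leq r$ implies $\norm{u+tu_0-\hat u}\leq r+s$. So \eqref{dirlip} gives $\pi(r+s,\ell+t\ell')\leq\pi(r,\ell)+Ks$. In the coordinates of a basis taken from this cone, $\pi(r,\ell)-Kr$ is therefore nonincreasing in each variable. Hence $\pi$ is differentiable almost everywhere. By Fubini's theorem, for all $\ell$ outside a null set, $\pi$ is differentiable at $(r,\ell)$ for almost every $r$.

Countably many of the neighborhoods $\{\varphi(u,\ell):\norm u<\eta/2,\ \norm{\ell-\bar\ell}<\eta\}$ cover $\mathcal R$. Let $Z$ be the union of $Z_0$ and the null sets above, taken over these neighborhoods and all $j$ and $\hat u$.

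Let $a\in\dom\Theta$ be a local minimizer of \eqref{map} with $\ell_a:=\lambda(a)\notin Z$. Then $a\in\mathcal R$, so $a=\varphi(u_a,\ell_a)$ lies in one of the neighborhoods. Near $a$, the set $\lambda^{-1}(\ell_a)$ is a manifold of dimension $N-n$. It contains $\OO_a$, which has the same dimension by Lemma\,\ref{le:der}, so the two sets agree near $a$. Hence, for some $0<\delta<\eta/6$, the point $u_a$ minimizes $\psi(\cdot,\ell_a)$ on the ball of radius $3\delta$ about $u_a$.

Choose $j>\Theta(a)$, then $\hat u$ with $\norm{\hat u-u_a}<\delta$, and then $r\in(\delta,2\delta)$ such that $\pi$ is differentiable at $(r,\ell_a)$. We have $\pi(r,\ell_a)=\Theta(a)$. So there is $c\geq0$ such that, for all $x=\varphi(u,\ell)$ near $a$,
\[
\Theta(x)\geq\pi(r,\ell)\geq\Theta(a)-c\norm{\lambda(x)-\lambda(a)}\geq\Theta(a)-c\operatorname{dist}(x,\OO_a).
\]
The last step uses that $\lambda$ is $1$-Lipschitz and constant on $\OO_a$. Since $\Theta=+\infty$ off $\mathcal M$, this proves (C).
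\end{proof}

\end{document}
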